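# The Regret of ε-Greedy Q-Learning in Arbitrary Discounted MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case regret of Q-learning with ε-greedy exploration on a single trajectory of a discounted Markov decision process, with no ergodicity, mixing or coverage assumption. Fix the number of actions $k$ and the discount factor $\gamma$. With $n$ states and the usual zero initialization, the best exploration schedule has regret
$$\Theta\Big(T\exp\big(-\sqrt{\ln(1/\gamma)\ln(T/n)}\,\big)\Big)$$
over a wide range of $n$ and $T$. The algorithm reaches any fixed accuracy in time nearly linear in $n$, but has no polynomial regret bound. Rules that randomize independently at each step from the current estimates can improve the exponent by a factor $\sqrt2$, and by no more. Grouping the random actions into bursts does give polynomial regret. When $\kappa=\ln k/\ln(1/\gamma)\ge2$, bursts achieve $\tilde O(n^{1/(\kappa+1)}T^{\kappa/(\kappa+1)})$, which is optimal up to logarithms for exploration scheduled independently of the data.

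## 1 Introduction

Q-learning with ε-greedy exploration is the standard first algorithm of reinforcement learning. It keeps a table of action values, usually plays the action that looks best, and occasionally plays a random one. Its asymptotic convergence has long been understood (Watkins and Dayan, 1992; Tsitsiklis, 1994). Much less is known in finite time. Nanda and Chen (2025) leave its finite-time analysis as an open problem, and Singh et al. (2026) bound the regret of a smoothed variant.

Both of those works control the error over the whole table. They must therefore assume that the trajectory keeps visiting every state, and their bounds depend on the state visited least. Consider a controller that operates a machine without resets. Some configurations can never be re-entered. Others require a long, specific sequence of actions, which random play takes exponential time to find. The table as a whole cannot be learned quickly here. The controller may still do well, because it only has to act well in the states it occupies, and discounting limits the influence of remote states.

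We ask how large the regret can be when nothing is assumed about the Markov decision process (MDP). We ask this for ε-greedy and for two larger families of rules. A *dithering* rule draws each action from a distribution determined by the estimates at the current state, as Boltzmann exploration does. An *oblivious* rule is greedy except for exploratory actions scheduled independently of the data, with any correlation across time.

**Our Results.** Let $L=\ln(1/\gamma)$, $\ell=\ln(T/n)$ and $\kappa=(\ln k)/L$. The following informal statements treat $k$ and $\gamma$ as constants. Section 3 gives a lower bound for each family.

> **Theorem** (Informal statement of Theorems 2, 3 and 4). The worst-case regret of Q-learning started from zero is (i) $\Omega(Te^{-\sqrt{L\ell}})$ under every ε-greedy schedule, (ii) $\tilde\Omega(Te^{-\sqrt{2L\ell}})$ under every dithering rule, and (iii) $\tilde\Omega(T(n/T)^{1/(\kappa+1)})$ under every oblivious rule.

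Section 4 attains these bounds with the ordinary Q-learning update and no bonuses.

> **Theorem** (Informal statement of Theorems 5, 6 and 7). In every MDP, (i) ε-greedy with standard step sizes and a suitable schedule has regret $O(Te^{-\sqrt{L\ell}})$, (ii) a gap-weighted dithering rule has regret $\tilde O(Te^{-\sqrt{2L\ell}})$, and (iii) bursts of uniformly random actions have regret $\tilde O(T(n/T)^{1/(\max\{2,\kappa\}+1)})$.

### 1.1 Related Work

Finite-time analyses of asynchronous Q-learning depend on a covering time, or on a mixing time and the smallest stationary probability (Even-Dar and Mansour, 2003; Qu and Wierman, 2020). The two closest works let the policy follow the estimates.

Nanda and Chen (2025) study a mixture of uniform and softmax play, assuming that some policy induces an irreducible chain. Their sample complexity contains a factor $(k/\varepsilon)^{\Theta(r)}$, where $r$ is at least the number of steps needed to travel between any two states, and can be of order $n$. Singh et al. (2026) prove regret close to $T^{9/10}$ for a similar mixture. They assume irreducible chains whose smallest stationary probability decays at a controlled rate. Our upper bounds need neither smoothing nor such assumptions. Our lower bounds show that irreducibility alone cannot give regret $\mathrm{poly}(n)\,T^{1-c}$.

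Dann et al. (2022) analyze ε-greedy in episodic problems, with value functions refitted by least squares. Their worst-case upper and lower bounds are exponential in the episode length. Optimistic algorithms achieve regret of order $\sqrt T$ in discounted MDPs (Liu and Su, 2020; He et al., 2021). Our subject is what can be achieved without optimism.

Several of our tools have earlier sources. Combination locks are the classical obstacle to random exploration (Whitehead, 1991). Jabbari et al. (2017) use a lock whose length is tied to the discount horizon to prove a lower bound exponential in $1/(1-\gamma)$. They also use uniformly random trajectories of horizon length inside an online learner, following Kearns et al. (1999). Exploration in bursts appears in Lattimore and Hutter (2011) and Dabney et al. (2021). Inverse-gap weighting is due to Abe and Long (1999). Separating the Q-learning error into noise and drift is classical (Tsitsiklis, 1994). Summing errors along the trajectory is central to the analysis of optimistic Q-learning (Jin et al., 2018; Dong et al., 2020).

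### 1.2 Strengths and Limitations of the Model

The upper bounds hold in every finite MDP, including those with traps and unreachable states, and for every initial table in the range of possible values. Regret is measured from the states the learner actually visits. Entering a trap is charged once, and the learner is then judged by how it acts inside the trap.

The lower bounds concern Q-learning started from zero. An affine change of rewards extends them to any constant initialization strictly inside the range of values. They do not cover initialization at the maximum value, or exploration driven by visit counts.

Our bounds match up to constants depending on $\gamma$ for ε-greedy, and up to further logarithmic factors for oblivious rules with $\kappa\ge2$. For dithering there is also a gap polynomial in $k$. For oblivious rules with $\kappa<2$, which requires $\gamma<1/\sqrt k$, the two exponents differ.

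## 2 Preliminaries

An MDP has at most $n$ states, $k\ge2$ actions and a discount factor $\gamma\in(0,1)$. Playing $a$ in $s$ produces a random reward in $[-1,1]$ with mean $r(s,a)$ and a next state with law $P(\cdot\mid s,a)$. We write $PV(s,a)$ for the expectation of $V$ at the next state. The optimal value functions are $V^*$ and $Q^*$. The learner follows one trajectory $s_1,a_1,r_1,s_2,\dots$ for $T\ge n$ steps. Put
$$B=\frac1{1-\gamma},\qquad L=\ln\frac1\gamma,\qquad \kappa=\frac{\ln k}{L},\qquad \ell=\ln\frac Tn,\qquad \iota=\ln(2nkT^3).$$
We often use $1/L\le B$ and $\sum_{j\le T}1/j\le\iota$. The notations $O_\gamma$ and $\Omega_\gamma$ hide constants depending only on $\gamma$.

Q-learning starts from a table $Q_1$ with entries in $[-B,B]$. At step $t$ it changes one entry:
$$Q_{t+1}(s_t,a_t)=(1-\eta_t)Q_t(s_t,a_t)+\eta_t\big(r_t+\gamma V_t(s_{t+1})\big),\qquad V_t(s)=\max_aQ_t(s,a).$$
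The step size $\eta_t\in(0,1]$ may depend on the history. All entries remain in $[-B,B]$. An action is *greedy* if it attains $V_t(s_t)$.

**Definition 1** (Regret). The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E\big[V^*(s_t)-Q^*(s_t,a_t)\big].$$
The *worst-case regret* $\mathrm{Reg}^*_T$ of an algorithm is the supremum over all MDPs with at most $n$ states and $k$ actions. The algorithm may be tuned to $n,k,\gamma,T$.

Up to an additive constant, this is the expectation of the regret used by Singh et al. (2026). Proofs not given in the main text are in the Appendix.

**Lemma 1.** $\mathrm{Reg}_T$ differs by at most $2B^2$ from $(1-\gamma)\sum_{t\le T}\mathbb E\big[V^*(s_t)-\sum_{u\ge t}\gamma^{u-t}r_u\big]$.

The rate for ε-greedy is expressed through the number $x_t\ge0$ that solves
$$x_t(x_t+\ln k)=L\max\{0,\ln(t/n)\}.\tag{1}$$
In particular, $\sqrt{L\ell}-\tfrac12\ln k\le x_T\le\sqrt{L\ell}$. We compare upper and lower bounds in the following range.

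**Assumption 1** (Parameter range). $n\ge2^{10}\iota$ and $\ell\ge(\ln\iota)^2$.

For fixed $k$ and large $T$, this includes every $n$ between $\ln^2T$ and $T^{0.99}$. It places no restriction on the dynamics, and we use it only where stated.

### 2.1 Notions of Undirected Exploration

**Definition 2** (ε-greedy). Fix a non-increasing sequence $\varepsilon_t\in[0,1]$. Independently with probability $\varepsilon_t$, step $t$ is *exploratory* and its action is uniformly random. Otherwise the action is greedy, with ties broken by any rule based on the history.

The first generalization lets the amount of exploration depend on the estimates.

**Definition 3** (Dithering). A dithering rule draws $a_t$ from $f_t(Q_t(s_t,\cdot))$ using fresh randomness, where $f_t$ maps $\mathbb R^k$ to distributions over actions. For each vector $v$, the total probability that $f_t(v)$ gives to the non-maximal coordinates of $v$ is non-increasing in $t$.

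This includes every time-independent map, and Boltzmann exploration with any non-increasing temperature. The second generalization allows correlation across time.

**Definition 4** (Oblivious exploration). An oblivious rule draws a sequence of bits and actions $(Z_t,\xi_t)_{t\le T}$ independently of the MDP and its randomness. If $Z_t=1$, step $t$ is exploratory and $a_t=\xi_t$. Otherwise $a_t$ is greedy. We write $N=\sum_{t\le T}\mathbb P(Z_t=1)$.

## 3 Lower Bounds

Throughout this section, $Q_1\equiv0$ and Assumption 1 holds. We begin with ε-greedy.

**Theorem 2.** For every ε-greedy schedule and all step sizes,
$$\mathrm{Reg}^*_T\ge\frac{(1-\gamma)\gamma^4}{160}\,Te^{-x_T}.$$

Taking $n=\lceil\ln^2T\rceil$ rules out every bound of the form $\mathrm{poly}(n)\,T^{1-c}$ with $c>0$, even for two actions and fixed $\gamma$. One family of MDPs serves for all three lower bounds.

**Definition 5** (Ring of locks). Let $m=\lfloor n/\iota\rfloor$ and $\varphi=m/(16T)$. Fix an integer $h$ with $1\le h\le\iota-2$, and let $H=h+2$. The states are $(i,j)$, where $i\in\mathbb Z_m$ is a *lock* and $j\in\{0,\dots,H-1\}$ is a *level*. The start state is $(0,0)$. Each state has one *correct* action, chosen uniformly and independently.

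- A wrong action pays $0$ and leads to $(i,0)$.
- At a level $j<H-1$, the correct action pays $-c_j$, where $c_j=\gamma^{H-j}/(4H)$, and leads to $(i,j+1)$.
- At level $H-1$, the correct action *opens* the lock. It pays $1$ and leads to $(i,0)$.
- After every step, independently with probability $\varphi$, the process *jumps*: the next state is replaced by $(i+1,0)$.

Between jumps, the correct actions trace the cycle
$$(i,0)\xrightarrow{\,-c_0\,}(i,1)\xrightarrow{\,-c_1\,}\cdots\xrightarrow{\,-c_{H-2}\,}(i,H-1)\xrightarrow{\,+1\,}(i,0).$$
Uniform play induces an irreducible chain on this MDP.

The correct actions are optimal, and each wrong action costs $\Omega_\gamma(\gamma^h)$. Until a lock opens, however, every correct action already tried looks strictly worse than the alternatives. Returning to level $h$ therefore takes $h$ consecutive lucky exploratory steps, which have probability $(\varepsilon/k)^h$. Each lock is occupied for about $T/m$ steps, so most locks stay shut if $(k/\varepsilon)^h\gg T/m$. Raising $\varepsilon$ costs order $\varepsilon T$ in a one-state MDP. Balancing $\varepsilon$ against $\gamma^h$ gives (1).

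A dithering rule can do better, since it can afford to retry actions whose apparent cost is tiny. The costs $c_j$ grow geometrically along the lock, and this limits the gain.

**Theorem 3.** Suppose that $\iota\ge B$ and that the first update of each entry has step size $1$. For every dithering rule,
$$\mathrm{Reg}^*_T=\Omega_\gamma\big(\iota^{-1}\,Te^{-\sqrt{2L\ell}}\big).$$

An oblivious rule can avoid the factor $\varepsilon^h$ by exploring on consecutive steps. It still has to guess $h$ actions.

**Theorem 4.** For every oblivious rule and all step sizes,
$$\mathrm{Reg}^*_T\ge\frac{(1-\gamma)\gamma^3}{512}\;T\Big(\frac{n}{2\iota T}\Big)^{1/(\kappa+1)}.$$

## 4 Upper Bounds for Every MDP

The results of this section hold for every MDP and every $Q_1$ with entries in $[-B,B]$.

**Theorem 5.** Run ε-greedy Q-learning with $\varepsilon_T>0$, using step size $j^{-\omega}$ at the $j$th visit to each state-action pair, where $\frac12\le\omega\le1$. Let $q=4+(4+\ln(k/\varepsilon_T))/L$. Then
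$$\mathrm{Reg}_T\le2B\Big(1+\sum_{t\le T}\varepsilon_t\Big)+\frac{32B}{\gamma^2}\,T\Big(\frac{n\iota^3}{T}\Big)^{1/q}.\tag{2}$$
Under Assumption 1, the schedule $\varepsilon_t=e^{-x_t}$, which does not depend on $T$, gives $\mathrm{Reg}_T=O_\gamma(Te^{-x_T})$.

With a constant rate $\varepsilon$, inequality (2) gives average regret $O_\gamma(\varepsilon)$ once $T\ge n\iota^3\varepsilon^{-q}$. The exponent $q$ does not depend on $n$.

The *gap-weighted* rule with parameter $\theta>0$ designates the greedy action of lowest index. It plays each other action $a$ with probability $\frac1k\min\{1,\theta/\Delta_t(a)\}$, where $\Delta_t(a)=V_t(s_t)-Q_t(s_t,a)$ and $\theta/0=\infty$. The designated action receives the remaining probability.

**Theorem 6.** With the step sizes of Theorem 5 and a suitable $\theta=\theta(n,k,\gamma,T)$, the gap-weighted rule has
$$\mathrm{Reg}_T=O_\gamma\big((k\iota)^2\,Te^{-\sqrt{2L\ell}}\big).$$

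For the *burst* rule, let $\bar\kappa=\max\{2,\kappa\}$ and $\nu=(n/T)^{1/(\bar\kappa+1)}$. The actions $\xi_t$ are independent and uniform. The bits form a Markov chain with $Z_0=0$ and
$$\mathbb P(Z_t=1\mid Z_{t-1}=0)=\nu/3,\qquad\mathbb P(Z_t=1\mid Z_{t-1}=1)=e^{-1/\iota}.$$
Every step updates the table. The step size is $\iota/(\iota+j)$, where $j$ is the number of earlier *exploratory* visits to the current pair.

**Theorem 7.** The burst rule has $\mathrm{Reg}_T=O\big(B\gamma^{-2}\iota^3\,T\nu\big)$.

Section 4.1 outlines the argument. Sections 4.2 and 4.3 bound the estimation error by a non-increasing process. Section 4.4 bounds the moments of this process and proves Theorems 5 and 7. The proof of Theorem 6 is in the Appendix.

### 4.1 Informal Description of the Argument

We track the $q$th power of the error along the trajectory. An update passes error from the next state to the current pair, multiplying its $q$th power by $\gamma^q$. The error at the next state is at most that of its worst-estimated action. If each action is played with probability at least $\rho/k$, we can charge it to the action actually played at a cost of $k/\rho$. The recursion contracts when $\gamma^qk/\rho$ is sufficiently below one. A large enough moment therefore replaces a coverage assumption.

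For ε-greedy we have $\rho=\varepsilon$, so $q$ must grow as exploration decreases. Inside a burst $\rho$ is close to $1$, and $q\approx\kappa$ suffices. To use this we must run the recursion on exploratory steps alone, although greedy steps also change the table. We do so with an upper bound on the error that greedy updates cannot break.

### 4.2 Counted Steps and Noise

Let $\mathcal F_t$ be the history up to and including $s_t$, together with the learner's coin flips from earlier steps. Along with $a_t$, the learner chooses a bit $Y_t$ saying whether the step is *counted*. In Theorems 5 and 6 we take $Y_t=1$, and in Theorem 7 we take $Y_t=Z_t$.

Let $J_t(s,a)$ be the number of counted visits to $(s,a)$ before time $t$. In all three theorems $\eta_t=\alpha_{J_t(s_t,a_t)+1}$, where for some $d\in(0,1]$,
$$\alpha_0=\alpha_1=1,\qquad 0\le\frac1{\alpha_{j+1}}-\frac1{\alpha_j}\le d.\tag{3}$$

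Define the noise $\zeta_t=r_t+\gamma V_t(s_{t+1})-r(s_t,a_t)-\gamma PV_t(s_t,a_t)$. Write $Q_t-Q^*=D_t+M_t$, where $M_1=0$ and step $t$ changes only the entry $(s_t,a_t)$, by
$$M_{t+1}=(1-\eta_t)M_t+\eta_t\zeta_t,\qquad D_{t+1}=(1-\eta_t)D_t+\eta_t\gamma P(V_t-V^*).\tag{4}$$
Let $b_0=2B$ and $b_j=\min\{2B,B\sqrt{2\iota\alpha_j}\}$ for $j\ge1$. This sequence is non-increasing. Let $\mathcal E_t\in\mathcal F_t$ be the event that $|M_u(s,a)|\le b_{J_u(s,a)}$ for all pairs and all $u\le t$.

**Lemma 8.** $\mathbb P(\mathcal E_T)\ge1-1/T$.

### 4.3 A Monotone Envelope

Set $U_1\equiv2B$ and
$$X_t(s,a)=\min\{2B,\;U_t(s,a)+b_{J_t(s,a)}\},\qquad W_t(s)=\max_aX_t(s,a).$$
At a counted step, update the entry $(s_t,a_t)$ by $U_{t+1}=(1-\eta_t)U_t+\eta_t\gamma PW_t$. Leave $U$ unchanged at all other entries and steps. These $\mathcal F_t$-measurable tables are used only in the analysis.

**Lemma 9.** Every entry of $U_t$, $X_t$ and $W_t$ is non-increasing in $t$. On $\mathcal E_T$, for all $t\le T$, we have $|Q_t-Q^*|\le X_t$ and $|V_t-V^*|\le W_t$.

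*Proof.* We first show by induction that $U_t\ge\gamma PW_t$. This holds at $t=1$. If it holds at $t$, then $\gamma PW_t\le U_{t+1}\le U_t$. Hence $X_{t+1}\le X_t$ and $W_{t+1}\le W_t$, and so $U_{t+1}\ge\gamma PW_{t+1}$. This also proves monotonicity.

Next we show that $|D_t|\le U_t$ on $\mathcal E_T$. It holds at $t=1$. If it holds at $t$, then $|Q_t-Q^*|\le X_t$, and therefore $|V_t-V^*|\le W_t$. By (4), at the updated entry,
$$|D_{t+1}|\le(1-\eta_t)U_t+\eta_t\gamma PW_t.$$
At a counted step the right side equals $U_{t+1}$. At an uncounted step it is at most $U_t=U_{t+1}$. ∎

### 4.4 Analysis

We need a weighted form of Hardy's inequality, due to Cartlidge (1978). The Appendix gives a short proof.

**Lemma 10.** Assume (3) and let $q\ge2$. If $y_j\ge0$ and $u_j=(1-\alpha_j)u_{j-1}+\alpha_jy_j$ for $j\ge1$, then $\sum_{j=1}^Ju_j^q\le e^{2d}\sum_{j=1}^Jy_j^q$ for every $J$.

**Lemma 11** (Moment bound). Consider an oblivious rule with step sizes as in Section 4.2, and let $p,\rho\in(0,1]$. Suppose that for every $t\le T$ and every action $a$, the probability $\mathbb P(Y_t=1,a_t=a\mid\mathcal F_t)$ is at least $p/k$, and is at least $\rho/k$ when $Y_{t-1}=1$. Let $q\ge2$ satisfy $\lambda:=e^{3d}\gamma^qk/\rho<1$. Then
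$$\mathrm{Reg}_T\le2B(1+N)+4BT\left(\frac{2nk^2\Lambda}{(1-\lambda)\,pT}\right)^{1/q},\qquad\Lambda=\sum_{j=0}^{T-1}\min\Big\{1,\frac{2q^2\iota\alpha_j}{d^2}\Big\}^{q/2}.$$

*Proof.* Let $\Psi=\mathbb E\sum_{t\le T}Y_tX_t(s_t,a_t)^q$, which is finite.

Fix a pair $(s,a)$ with counted visits $t_1<\dots<t_J\le T$. Let $u_j$ be its $U$-entry after $j$ of them. Then $u_j$ follows the recursion of Lemma 10 with $y_j=\gamma PW_{t_j}(s,a)$. Considering separately the cases $b_j\le du_j/q$ and $b_j>du_j/q$ gives, for $1\le j<J$,
$$X_{t_{j+1}}(s,a)^q\le e^du_j^q+\min\{2B,\,2qb_j/d\}^q.$$
Also $X_{t_1}(s,a)=2B$. Sum over visits and pairs, and apply Lemma 10 and then Jensen's inequality. Since $t_j<T$ for $j<J$, we get
$$\Psi\le e^{3d}\gamma^q\;\mathbb E\sum_{t<T}Y_tW_t(s_{t+1})^q+nk(2B)^q\Lambda.\tag{5}$$

By monotonicity,
$$W_t(s_{t+1})^q\le W_{t+1}(s_{t+1})^q+\sum_s\big(W_t(s)^q-W_{t+1}(s)^q\big).$$
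Summed over $t$, the last term contributes at most $n(2B)^q$. Applying the hypothesis to an action that attains $W_{t+1}(s_{t+1})$ gives
$$Y_tW_{t+1}(s_{t+1})^q\le\frac k\rho\,\mathbb E\big[Y_{t+1}X_{t+1}(s_{t+1},a_{t+1})^q\mid\mathcal F_{t+1}\big].$$
Since $e^{3d}\gamma^q\le\lambda<1$ and $\Lambda\ge1$, inequality (5) becomes
$$\Psi\le\lambda\Psi+2nk(2B)^q\Lambda.\tag{6}$$

The hypothesis involving $p$ similarly gives $\mathbb E\sum_{t\le T}W_t(s_t)^q\le(k/p)\Psi$. By Hölder's inequality,
$$\mathbb E\sum_{t\le T}W_t(s_t)\le T\Big(\frac{k\Psi}{pT}\Big)^{1/q}.\tag{7}$$
On $\mathcal E_T$, a greedy step costs $(V^*-V_t)(s_t)+(Q_t-Q^*)(s_t,a_t)\le2W_t(s_t)$. Any step costs at most $2B$. Thus exploratory steps contribute at most $2BN$, and the complement of $\mathcal E_T$ contributes at most $2B$. Combining these bounds with (6) and (7) proves the lemma. ∎

*Proof of Theorem 5.* Count every step, and apply Lemma 11 with $d=1$ and $p=\rho=\varepsilon_T$. Put $y=\ln(k/\varepsilon_T)$. Then $Lq=y+4+4L$, so $\lambda\le1/e$. Since $q\ge4$ and $\alpha_j^2\le1/j$, we have $\Lambda\le5q^4\iota^3$. Hence $2\Lambda/(1-\lambda)\le16q^4\iota^3$. The bounds $(16q^4)^{1/q}\le8$ and $(k^2/p)^{1/q}\le e^{2y/q}\le\gamma^{-2}$ now give (2).

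Let $\varepsilon_t=e^{-x_t}$. By (1), $(x_T-x_t)^2\le L\ln(T/t)$, and so $x_T-x_t\le\frac12(L+\ln(T/t))$. Therefore
$$1\le\sum_{t\le T}\varepsilon_t\le\gamma^{-1/2}e^{-x_T}\sum_{t\le T}\sqrt{T/t}\le2\gamma^{-1/2}Te^{-x_T}.$$
For the second term of (2), we have $x_Ty=L\ell$ and $x_T\le y$. Thus
$$\frac\ell q=\frac{x_Ty}{y+4+4L}\ge x_T-4-4L.$$
Assumption 1 gives $y\ge\sqrt{L\ell}\ge\sqrt L\ln\iota$, so $\iota^{3/q}\le e^{3L(\ln\iota)/y}\le e^{3\sqrt L}$. It follows that $(n\iota^3/T)^{1/q}=O_\gamma(e^{-x_T})$. ∎

*Proof of Theorem 7.* Count the exploratory steps. Here $\alpha_j=\iota/(\iota+j-1)\le\iota/j$ for $j\ge1$. Apply Lemma 11 with
$$d=1/\iota,\qquad p=\nu/3,\qquad\rho=e^{-1/\iota}\ge p,\qquad q=\bar\kappa(1+8/\iota).$$
Since $\bar\kappa L\ge\ln k$, we have $\ln\lambda\le(4-8\ln2)/\iota\le-1/\iota$. So $1/(1-\lambda)\le2\iota$. Also $\Lambda\le3q^2\iota^5$ and $n/(pT)=3\nu^{\bar\kappa}$. Induction on $t$ gives $\mathbb P(Z_t=1)\le p/(1-\rho)\le\iota\nu$. Therefore
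$$\mathrm{Reg}_T\le2B(1+\iota\nu T)+4BT\,(36q^2\iota^6)^{1/q}\,k^{2/q}\,\nu^{\bar\kappa/q}.$$
We have $(36q^2\iota^6)^{1/q}\le12\iota^3$ and $k^{2/q}\le\gamma^{-2}$. Since $1/\nu\le T^{1/3}$ and $\iota\ge3\ln T$, we also have $\nu^{\bar\kappa/q}\le\nu^{1-8/\iota}\le e\nu$. The claim follows because $\nu T\ge1$. ∎

## 5 Discussion and Future Work

Under discounting, undirected exploration needs time only nearly linear in the number of states. Its real cost is in the dependence on accuracy, which is quasi-polynomial for dithering and polynomial for bursts.

Several questions remain. We have not found the optimal exponent for oblivious rules when $\kappa<2$, or the exact dependence of the prefactors on $1/(1-\gamma)$. Our proofs also use the fact that an update changes a single table entry. It would be useful to know whether a large moment can replace coverage for incremental methods with function approximation.

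## A Omitted Proofs

### A.1 Omitted Proofs for Section 2

*Proof of Lemma 1.* Let $g_u=\mathbb E[V^*(s_u)-Q^*(s_u,a_u)]\in[0,2B]$. The Bellman equation gives $g_u=\mathbb E[V^*(s_u)-r_u-\gamma V^*(s_{u+1})]$. Telescoping,
$$\mathbb E\Big[V^*(s_t)-\sum_{u\ge t}\gamma^{u-t}r_u\Big]=\sum_{u\ge t}\gamma^{u-t}g_u.$$
The quantity in the lemma therefore equals
$$\mathrm{Reg}_T-\sum_{u\le T}\gamma^ug_u+(1-\gamma^T)\sum_{u>T}\gamma^{u-T}g_u.$$
Both sums lie in $[0,2B^2]$. ∎

### A.2 Omitted Proofs for Section 3

Assumption 1 implies
$$\iota\ge29,\qquad n\le T/8,\qquad m\ge\max\{2^{10},\,n/(2\iota)\},\qquad 3+\log_2T\le\iota.$$
Put $t_0=\lceil T/32\rceil$ and $\ell'=\ln(256T/m)$. Then
$$0<\ell'\le\ln T,\qquad\ell'\le\ell+\ln(512\iota)\le\ell+3\ln\iota\le\ell+3\sqrt\ell.\tag{8}$$
Probabilities below include the random choice of correct actions. A lower bound on the resulting average regret holds for some fixed choice.

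**Lemma 12.** In the ring of locks, every wrong action has $V^*(s)-Q^*(s,a)\ge(1-\gamma)\gamma^H/4$.

*Proof.* Let $\beta=\gamma(1-\varphi)$. Since $\varphi H\le1/2$, we have $\beta^j\ge\gamma^j/2$ for $j\le H$. Hence $c_j\le\beta^{H-j}/(2H)$.

Consider one lock with no jumps and discount $\beta$. Let $w_j$ be the value of always playing correctly from level $j$. Then
$$(1-\beta^H)w_0=\beta^{H-1}-\sum_{j\le H-2}\beta^jc_j\ge\beta^H/2,$$
so $w_0\ge\gamma^H/4$. Also $w_{j+1}=(w_j+c_j)/\beta>w_j$. A wrong action has value $\beta w_0<w_j$. Thus $w$ solves the optimality equation, and each wrong action has gap at least $(1-\beta)w_0$.

In the ring, the function $w_j+\gamma\varphi w_0/(1-\gamma)$ solves the optimality equation, with the same gaps. ∎

Call step $t$ *closed* if fewer than $m$ jumps precede it and the current lock has not been opened before $t$. A *stay* is a maximal interval of steps not separated by a jump.

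**Lemma 13.** At a closed step, all entries of $Q_t$ in the current lock are zero, except those of correct actions already tried. Those are negative. If first updates have step size $1$, such an entry at level $j$ equals $-c_j$.

*Proof.* The stay is the first one in this lock, so its entries start at zero. While the claim holds, $V_t=0$ throughout the lock, because each state has a wrong action. An update that neither opens nor leaves the lock therefore has target $0$ for a wrong action and $-c_j$ for a correct one. This preserves the claim. ∎

Say that a *rerun* starts at $u\le T-h$ if step $u$ is closed, level $h$ of the current lock $i$ was visited before $u$, and
$$(s_u,\dots,s_{u+h})=((i,0),\dots,(i,h)).$$
Every step of a rerun is closed and plays a correct action that has been tried before.

**Lemma 14.** Let $\pi_u$, for $t_0\le u\le T-h$, be numbers with $\sum_u\pi_u\le m/256$. Suppose that, conditionally on the jump times, a rerun starts at $u$ with probability at most $\pi_u$. Then the expected number of closed steps is at least $T/2$.

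*Proof.* If level $h$ is visited twice in a lock's first stay before the lock opens, the second visit ends a rerun. So if step $t$ is not closed, one of the following holds.

1. At least $m$ jumps precede $t$. By Markov's inequality, this has probability at most $\varphi T/m=1/16$.
2. The first actions ever played at levels $h$ and $h+1$ of the current lock were both correct. Condition on the jump times, which determine the current lock. The correct action at a state is independent of everything that happens up to the first choice there. So this case has probability at most $k^{-2}\le1/4$.
3. The current stay began before $t_0$. The expected number of such $t$ is at most $t_0-1+1/\varphi\le T/16$.
4. A rerun started in the current stay at some $u\in[t_0,t)$. The expected number of such $t$ is at most $\sum_u\pi_u\sum_{t>u}(1-\varphi)^{t-u}\le m/(256\varphi)=T/16$.

In total, the expected number of steps that are not closed is at most $7T/16$. ∎

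**Lemma 15.** Every oblivious rule has $\mathrm{Reg}^*_T\ge N/2$. Suppose in addition that $N\le T/8$, that $1\le h\le\iota-2$, and that
$$k^{-h}\sum_{u=t_0}^{T-h}\mathbb P(Z_u=\dots=Z_{u+h-1}=1)\le m/256.\tag{9}$$
Then $\mathrm{Reg}^*_T\ge(1-\gamma)\gamma^{h+2}T/16$.

*Proof.* For the first claim, take one state in which a uniformly chosen action pays $0$ and all others pay $-1$. Each exploratory step costs $1-1/k\ge1/2$ on average.

For the second, take the ring of locks. By Lemma 13, no action in a rerun is greedy. A rerun at $u$ therefore requires $Z_u=\dots=Z_{u+h-1}=1$. It also requires $\xi_u,\dots,\xi_{u+h-1}$ to match the first $h$ correct actions of the current lock. Given the jump times and the sequence $(Z_t,\xi_t)$, this match has probability $k^{-h}$. So (9) lets us apply Lemma 14.

At a closed step, a correct action is either exploratory or tried for the first time. There are at most $n$ such first tries. The expected number of wrong actions is thus at least $T/2-N-n\ge T/4$. Lemma 12 finishes the proof. ∎

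*Proof of Theorem 2.* Write $x=x_T$ and $y=x+\ln k$. If $N\ge Te^{-x}/32$, the first part of Lemma 15 suffices.

Otherwise $N\le T/8$. Since the schedule is non-increasing, $\varepsilon_u\le N/t_0\le e^{-x}$ for all $u\ge t_0$. Take $h=\lceil\ell'/y\rceil\le1+\log_2T$. The left side of (9) is at most $Te^{-yh}\le m/256$, so the second part of Lemma 15 applies. By (8), together with $xy=L\ell$ and $y\ge\sqrt{L\ell}$,
$$Lh\le L+x+3\sqrt L\le x+2L+\tfrac94.$$
Hence $\gamma^h\ge\gamma^2e^{-x}/10$, which gives the claim. ∎

*Proof of Theorem 3.* Take $h=\lceil\sqrt{2\ell'/L}\,\rceil$. Since $\ell'\le\iota/3$ and $1/L\le B\le\iota$, we have $H=h+2\le\iota$. By (8), $\sqrt{\ell'}\le\sqrt\ell+3/2$, so $\gamma^H=\Omega_\gamma(e^{-\sqrt{2L\ell}})$.

Let $R=\mathrm{Reg}^*_T/T$. We may assume that $R\le\gamma^{H+1}/(512H)$, since otherwise we are done.

Fix an action $a$ and a cost $c\in(0,1]$. Let $p_t$ be the probability that $f_t$ gives to $a$ when the estimate of $a$ is $-c$ and all other estimates are zero. We claim that
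$$p_t\le128R/c\qquad\text{for }t\ge t_0.\tag{10}$$
Consider a one-state MDP in which $a$ pays $1$ and all other actions pay $0$. Let $\tau$ be the first time $a$ is played. Each earlier step costs $1$, so Markov's inequality gives $\mathbb P(\tau-1\ge t_0/4)\le128R\le1/2$. Hence $\tau\le t_0/2$ with probability at least $1/2$.

Now change the reward of $a$ to $-c$. The law of $\tau$ is unchanged. After time $\tau$, the estimate of $a$ stays at $-c$ and the others stay at zero. Since $p_t$ is non-increasing, $RT\ge\frac12\cdot\frac{t_0}2\cdot c\,p_{t_0}$. This proves (10).

Return to the ring of locks. By Lemma 13 and (10), at a closed step $t\ge t_0$ at level $j$, a correct action already tried is played with probability at most $128R/c_j\le\gamma^{j+1}$. This remains true conditionally on the jump times. So Lemma 14 applies with
$$\pi_u=\gamma^{h(h+1)/2}\le e^{-\ell'}=\frac m{256T}.$$

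The closed steps form at most $m$ intervals, one per lock. Any $H$ consecutive correct actions within a stay open the lock, and this can happen only at the last step of such an interval. An interval of length $I$ therefore contains at least $\lfloor(I-1)/H\rfloor\ge I/H-1$ wrong actions. The expected number of wrong actions is at least $T/(2H)-m\ge T/(4H)$. Lemma 12 gives $R\ge(1-\gamma)\gamma^H/(16H)$, as required. ∎

*Proof of Theorem 4.* Let $\mu=(m/T)^{1/(\kappa+1)}$. If $N\ge\mu T/256$, Lemma 15 gives regret at least $\mu T/512$.

Otherwise take $h=\lceil\ln(1/\mu)/L\rceil\le1+\log_2T$. Then $k^h\ge\mu^{-\kappa}=\mu T/m$. The left side of (9) is at most $Nk^{-h}\le m/256$. Since $\gamma^h\ge\gamma\mu$, Lemma 15 gives regret at least $(1-\gamma)\gamma^3\mu T/16$.

In both cases the theorem follows from $m\ge n/(2\iota)$. ∎

### A.3 Omitted Proofs for Section 4

*Proof of Lemma 8.* Fix a pair. Let $\zeta_{(i)}$ be the noise at its $i$th visit, counted or not, and set $\zeta_{(i)}=0$ if there is no such visit by time $T$. These are martingale differences, each conditionally confined to an interval of length $2B$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-2nkT^2e^{-\iota}=1-1/T$,
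$$\Big|\sum_{l=i}^j\zeta_{(l)}\Big|\le B\sqrt{2\iota(j-i+1)}\qquad\text{for all pairs and all }1\le i\le j\le T.$$

Work on this event. After $j$ visits with step sizes $\eta_{(1)},\dots,\eta_{(j)}$,
$$M=\sum_{i\le j}w_{j,i}\,\zeta_{(i)},\qquad w_{j,i}=\eta_{(i)}\prod_{l=i+1}^j(1-\eta_{(l)}).$$
The weights sum to one because $\eta_{(1)}=1$. In particular $|M|\le2B$. They are non-decreasing in $i$ because $1/\eta_{(i+1)}\le1/\eta_{(i)}+1$.

Put $\delta_i=w_{j,i}-w_{j,i-1}\ge0$, with $w_{j,0}=0$. Then $\sum_i\delta_i=\eta_{(j)}$ and $\sum_i\delta_i(j-i+1)=1$. Summation by parts and the Cauchy–Schwarz inequality give
$$|M|=\Big|\sum_i\delta_i\sum_{l=i}^j\zeta_{(l)}\Big|\le B\sqrt{2\iota}\sum_i\delta_i\sqrt{j-i+1}\le B\sqrt{2\iota\,\eta_{(j)}}.$$
If $J\ge1$ of these visits were counted, then $\eta_{(j)}\le\alpha_J$. Hence $|M|\le b_J$, and for $J=0$ this follows from $|M|\le2B$. ∎

*Proof of Lemma 10.* Since $\alpha_1=1$, we may take $u_0=0$. Write
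$$y_j=u_j+(1/\alpha_j-1)(u_j-u_{j-1}).$$
Convexity gives $u_j^{q-1}(u_j-u_{j-1})\ge(u_j^q-u_{j-1}^q)/q$. Summing by parts and using (3),
$$\sum_{j\le J}y_ju_j^{q-1}\ge\sum_{j\le J}u_j^q+\frac1q\sum_{j\le J}\Big(\frac1{\alpha_j}-1\Big)(u_j^q-u_{j-1}^q)\ge\Big(1-\frac dq\Big)\sum_{j\le J}u_j^q.$$
Hölder's inequality yields $\sum u_j^q\le(1-d/q)^{-q}\sum y_j^q$. Finally $(1-d/q)^{-q}\le e^{2d}$, because $d/q\le1/2$. ∎

*Proof of Theorem 6.* We replace the $q$th power by a faster-growing potential. Set
$$L'=L(1-1/\iota),\qquad\gamma'=e^{-L'},\qquad q=4+\frac{\ln(4k\iota)}{L'},\qquad K=\ln(11k^2B^4\iota^7),$$
$$A=\sqrt{2L'\max\{0,\ell-K\}}-(q+1)L',\qquad\theta=2Be^{-A}.$$

*Size of $\theta$.* Since $\ell\le\iota^2$,
$$A\ge\sqrt{2L\ell}-\sqrt{2L}-\sqrt{2LK}-5L-\ln(4k\iota).$$
Using $\sqrt{2LK}\le K/7+7L/2$, we get $\theta=O_\gamma((k\iota)^2e^{-\sqrt{2L\ell}})$. Also $Te^{-\sqrt{2L\ell}}\ge e^{\ell-\sqrt{2L\ell}}\ge\sqrt\gamma$. It therefore suffices to prove that $\mathrm{Reg}_T\le5\theta T+2B$. This is trivial if $A\le0$, so assume $A>0$.

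*Potentials.* For $v\ge0$, define
$$z(v)=\max\{0,\ln(v/\theta)\},\qquad\psi(v)=v^qe^{z(v)^2/(2L')},\qquad\chi(v)=ke^{z(v)}\psi(v).$$
As functions of $\ln v$, both $\ln\psi$ and $\ln\chi$ are convex with slope at least $4$. Hence $\psi$ and $\chi$ are increasing and convex, and $\chi(cv)\le c^4\chi(v)$ for $c\in[0,1]$.

Since $z(\gamma'v)=\max\{0,z(v)-L'\}$, we have $z(\gamma'v)+z(\gamma'v)^2/(2L')\le z(v)^2/(2L')$. Therefore
$$\chi(\gamma'v)\le k(\gamma')^q\psi(v)\le\frac{\psi(v)}{4\iota}.\tag{11}$$

*From states to played actions.* Let $v_t=|V_t-V^*|$ and $e_t=|Q_t-Q^*|$. We claim that
$$\psi(v_t(s_t))\le\mathbb E\big[\chi(e_t(s_t,a_t))\mid\mathcal F_t\big].\tag{12}$$
If $V_t(s_t)\ge V^*(s_t)$, the designated greedy action has error at least $v_t(s_t)$ and probability at least $1/k$. Otherwise an optimal action $a^*$ has error $e_t(s_t,a^*)=v_t(s_t)+\Delta_t(a^*)$. This error is at least $v_t(s_t)$, and $a^*$ is played with probability at least $\exp(-z(e_t(s_t,a^*)))/k$. Both cases give (12).

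*The recursion.* Let $\Gamma=\mathbb E\sum_{t\le T}\mathbf 1_{\mathcal E_t}\chi(e_t(s_t,a_t))$. Fix a pair with visits $t_1<t_2<\cdots$. By (4), on $\mathcal E_{t_{j+1}}$ its error at time $t_{j+1}$ is at most $\min\{2B,\gamma S_j+b_j\}$, where
$$S_j=\sum_{i\le j}w_{j,i}\,Pv_{t_i}(s,a)$$
and the weights are those in the proof of Lemma 8.

Note that $\gamma'/\gamma-1\ge L/\iota\ge1/(B\iota)$. If $b_j\le(\gamma'-\gamma)S_j$, the error is at most $\gamma'S_j$. Otherwise it is at most $2B\min\{1,\iota b_j\}$. By Jensen's inequality, on $\mathcal E_{t_{j+1}}$,
$$\chi(e_{t_{j+1}}(s,a))\le\sum_{i\le j}w_{j,i}\,P[\chi(\gamma'v_{t_i})](s,a)+\chi(2B)\min\{1,\iota b_j\}^4.$$
The weights are non-decreasing in $i$ and sum to one. So $w_{j,i}\le1/(j-i+1)$ and $\sum_jw_{j,i}\le\iota$. Also $\sum_{j=0}^{T-1}\min\{1,\iota b_j\}^4\le5B^4\iota^7$. Summing over visits and pairs, and using (11) and the fact that the events $\mathcal E_t$ decrease, we get
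$$\Gamma\le\frac14\,\mathbb E\sum_{t<T}\mathbf 1_{\mathcal E_t}\psi(v_t(s_{t+1}))+5nkB^4\iota^7\chi(2B).$$

Step $t$ changes the table only at $s_t$. Hence $v_t(s_{t+1})$ equals either $v_t(s_t)$ or $v_{t+1}(s_{t+1})$. The event $\mathcal E_t\setminus\mathcal E_{t+1}$ occurs for at most one $t$. By (12), the expectation in the last display is therefore at most $2\Gamma+\psi(2B)$. Rearranging,
$$\Gamma\le11nkB^4\iota^7\chi(2B)=n\,\psi(\theta)\exp\Big(K+(q+1)A+\frac{A^2}{2L'}\Big)\le T\psi(\theta),$$
where the last step uses the definition of $A$.

*Regret.* For all $v\ge0$ we have $v\le\theta(1+\psi(v)/\psi(\theta))$, and $\psi\le\chi$. Together with (12), this shows that
$$\mathbb E\sum_{t\le T}\mathbf 1_{\mathcal E_t}v_t(s_t)\le2\theta T,\qquad\mathbb E\sum_{t\le T}\mathbf 1_{\mathcal E_t}e_t(s_t,a_t)\le2\theta T.$$
Step $t$ costs at most $v_t(s_t)+\Delta_t(a_t)+e_t(s_t,a_t)$, and $\mathbb E[\Delta_t(a_t)\mid\mathcal F_t]\le\theta$. The complement of $\mathcal E_T$ contributes at most $2B$ by Lemma 8. Hence $\mathrm{Reg}_T\le5\theta T+2B$. ∎
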